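\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{How long friends can keep each other waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{social Hegselmann-Krause system}, each of $n$ agents repeatedly averages its opinion with the nearby opinions of its friends in a fixed undirected network. Bhattacharyya and Shiragur showed that only polynomially many steps of this process are non-trivial, but that these steps can be separated by arbitrarily long pauses. We ask how long the pauses last on inputs that are random or short, and whether one can tell that a pause is final. We prove that after a uniformly random perturbation of the confidence bound or of the initial opinions, the system settles in polynomial time with high probability, on every network and in every dimension. The best earlier bound under perturbation was $n^{O(n)}$. Without perturbation, settling can take $2^{\Omega(n)}$ steps, even on a planar network of degree three with six fixed opinion values, and it takes at most $b\,2^{\poly(n)}$ steps on $b$-bit rational inputs. Finally, deciding whether a rational input leads to consensus is at least as hard as the sum-of-square-roots problem, and lies in the counting hierarchy.
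\end{abstract}

\section{Introduction}

A society can look settled for a long time and then change abruptly, because two acquaintances who had been ignoring each other begin to talk. An observer who sees no movement would like to know whether the process has ended or is only pausing.

The classical Hegselmann-Krause (HK) system \cite{HK02} has no long pauses. It freezes within $O(n^3)$ steps on the line \cite{BBCN13,MT13} and within $O(n^4)$ steps in any dimension \cite{Mar15}, so its outcome can be found by simulation. Pauses appear once communication is restricted to a social network, as in \cite{For05,BS15}. Let $G$ be a fixed undirected graph on $n\ge2$ agents, let $x_0(1),\dots,x_0(n)\in\R^d$ be their opinions, and let $r>0$ be the \emph{confidence bound}, which is $1$ unless we say otherwise. An edge $ij$ of $G$ is \emph{active} at time $t$ if its length $\|x_t(i)-x_t(j)\|_2$ is at most $r$. The set $E_t$ of active edges forms the \emph{communication graph}. The \emph{social HK system} is
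\[
x_{t+1}(i)=\frac1{|\cN_t(i)|}\sum_{j\in\cN_t(i)}x_t(j),\qquad \cN_t(i)=\{i\}\cup\{j:ij\in E_t\}.
\]
Call $t$ a \emph{switch} if $E_{t+1}\ne E_t$. The \emph{settling time} is the least $T$ such that $E_t=E_T$ for all $t\ge T$. We write $m=n+2|E(G)|\le n^2$. Once the system has settled, it is an ordinary random-walk averaging process, and $O(nm\log(nr/\eps))$ further steps bring every agent permanently within $\eps\le r$ of its limit (Lemma~\ref{lem:energy}). The system reaches \emph{consensus} if all the limits are equal.

Bhattacharyya and Shiragur \cite{BS15} proved that there are $O(n^5/\eps^2)$ steps at which some active edge is longer than $\eps$. This does not say when those steps occur, and they gave an example showing that no function of $n$ bounds the last one. Parasnis, Franceschetti and Touri \cite{PFT19} traced such delays to the late merging of components. They also bounded the number of link breaks by $O(n^5)$, and bounded the convergence time when the communication graph stays constant and connected or when $G$ is complete multipartite. Berenbrink et al.\ \cite{BHK22} studied an asynchronous variant.

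The slow example of \cite{BS15}, however, is slow only because its input is long. It places one opinion within $\delta$ of a critical value and then waits about $\log_2(1/\delta)$ steps, which is linear in the number of bits. This suggests a question that does not appear to have been raised. \emph{Is the settling time polynomial in the length of the input? If not, is it polynomial for most inputs, and can the outcome be predicted without waiting for it?}

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Perturbed systems settle quickly.} One random number, drawn once, is enough to remove the long pauses.

\begin{theorem}\label{thm:smooth}
Fix any network, any dimension, any initial opinions and any $\delta\in(0,1)$. For all confidence bounds $r\in[1,2]$ outside a set of measure at most $\delta$, the settling time is $O(nm^4\log n+nm^2\log(1/\delta))$.
\end{theorem}

The implied constant is absolute. Taking $\delta=p\sigma$ handles a bound drawn uniformly from $[1,1+\sigma]\subseteq[1,2]$ with failure probability $p$, so even an exponentially small perturbation gives polynomial time. One may perturb the opinions instead, as is usual in smoothed analysis \cite{ST04}.

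\begin{corollary}\label{cor:cube}
Let $r=1$, and let $x_0$ be uniform in an axis-parallel cube of side $\sigma$ contained in $[-L,L]^{nd}$. On any network, with probability at least $1-p$, the settling time is $O(nm^4\log n+nm^2\log(2dL/\sigma p))$.
\end{corollary}

In particular, for independent uniform opinions in $[1,n]$, the expected settling time is $O(n^9\log n)$ on every network and $O(n^5\log n)$ on networks with $O(n)$ edges. This is the distribution used in the experiments of \cite{BS15}, where the absence of pathological delays was reported without proof. The closest earlier theorem is Chazelle's \cite[Theorem~1.1]{Cha12}. It covers all bidirectional influence systems, with randomly shifted thresholds and a mild agreement rule, and gives convergence time $n^{O(n)}\log(1/\eps)$.

\item \textbf{Short inputs can settle exponentially late.} The worst case is singly exponential, and it needs no finely tuned opinions.

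\begin{theorem}\label{thm:worst}
\textup{(a)} For every $k\ge3$ there is a social HK system on the line with $4k+10$ agents, a connected planar network of maximum degree three, and initial opinions in $\{0,\pm\frac1{40},\frac12,1,\frac32\}$, in which two friends stay more than $1$ apart at all times $t<2^k$ and yet consensus is reached. The system has exactly one switch.

\textup{(b)} In any dimension, if the initial opinions are rational and have total bit length $b$, the settling time is at most $b\,2^{\poly(n)}$.
\end{theorem}

\item \textbf{The complexity of prediction.} The problem \textsc{SqrtSum} asks whether $\sum_i\sqrt{a_i}\ge a$ for positive integers given in binary. It goes back to \cite{GGJ76}, is not known to lie in $\mathsf{NP}$, and is a standard benchmark for numerical hardness \cite{EY09}. The problem \textsc{PosSLP} asks whether an integer computed from $1$ by a circuit with gates $+,-,\times$ is positive. Allender et al.\ \cite{ABKM09} proved that $\textsc{SqrtSum}\in\mathsf P^{\textsc{PosSLP}}\subseteq\mathsf{CH}$, the counting hierarchy. We place consensus between the two.

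\begin{theorem}\label{thm:predict}
Deciding whether a social HK system with rational opinions reaches consensus is in $\mathsf P^{\textsc{PosSLP}}$. There is a polynomial-time many-one reduction from \textsc{SqrtSum} to this problem, even for connected networks and opinions on the line.
\end{theorem}

Thus short certificates of consensus would put \textsc{SqrtSum} in $\mathsf{NP}$. On the other hand, although the dynamics can run for exponentially many steps, predicting consensus is not $\mathsf{PSPACE}$-hard unless $\mathsf{PSPACE}=\mathsf{CH}$.
\end{itemize}

\subsection{Our Techniques}

\paragraph{Perturbed systems.} A switch that ends a long pause involves a tiny movement, so it confines $r$ to a tiny interval. The interval depends on the history of the system, which itself depends on $r$, so we take a union bound over histories. Weighing branching against contraction in this way is an idea from \cite{Cha12}. Our gain comes from the energy method of \cite{RMF08,Mar15,BS15}. It limits the number of switches, so that the number of histories of length $t$ grows only polynomially in $t$, while movements decay exponentially during a pause.

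\paragraph{Rational inputs.} We build a clock from two ladders whose centers are exactly $1$ apart. Their internal disagreements decay at exponentially close rates, and the ladders meet when the more persistent disagreement overtakes the other. Separation bounds for algebraic numbers show that nothing is more than exponentially slow.

\paragraph{Prediction.} The algorithm jumps from one switch to the next by binary search. Its use of Newton iteration follows \cite{Tiw92,ABKM09}, and \textsc{PosSLP} has been applied to linear recurrences before \cite{OW14}. For hardness, we store a number as the difference between two twin agents. This device is familiar from $2$-lifts of graphs \cite{BL06} and from the negated clones of \cite{Cha12}. An exponentially long pause projects the stored vector onto an eigenspace with doubly exponential accuracy. We make each projection add one square root, and we use clocks to run the projections in sequence.

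\section{Perturbed social HK systems}

By the \emph{degree} of $i$ at time $t$ we mean $|\cN_t(i)|$, which counts $i$ itself. Write $x_{t+1}=P_tx_t$ with $P_t=D_t^{-1}A_t$, where $D_t$ is the degree matrix and $A_t$ is the adjacency matrix of $E_t$ with loops. A step preserves the degree-weighted mean of each component of $E_t$. Put $\tau=nm$, let $\ell_t$ be the length of the longest active edge (zero if there is none), and define
\[
\cA_t=\sum_{ij\in E_t}\|x_t(i)-x_t(j)\|^2,\qquad
\cE_t=\sum_{ij\in E(G)}\min\{\|x_t(i)-x_t(j)\|^2,r^2\}=\cA_t+r^2|E(G)\setminus E_t|.
\]
The first three lemmas are variations on the energy argument of \cite{Mar15,BS15}. We prove them in the form that we need.

\begin{lemma}\label{lem:energy}
For every $t\ge 0$:
\begin{enumerate}
\item[(a)] $\cE_t-\cE_{t+1}\ge\cA_t/\tau$. If $t$ is not a switch, then $\cA_{t+1}\le e^{-1/\tau}\cA_t$.
\item[(b)] Every agent is within $\sqrt{\tau\cA_t}$ of the degree-weighted mean of its component.
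\item[(c)] $\cE_t-\cE_{t+1}\ge\ell_t^2/(2m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $P_t$ is self-adjoint for the inner product $u^TD_tv$. Let $\phi$ be a unit eigenvector with eigenvalue $\lambda\ne1$. It has weighted mean zero on each component, and some entry has modulus at least $m^{-1/2}$. A path of fewer than $n$ edges joins that entry to one of opposite sign. Hence
\[
1-\lambda=\sum_{ij\in E_t}(\phi_i-\phi_j)^2\ge\frac1\tau,\qquad
1+\lambda=2\sum_i\phi_i^2+\sum_{ij\in E_t}(\phi_i+\phi_j)^2\ge\frac2n .
\]
Expand $x_t$ in an orthonormal eigenbasis, with coefficients $c_\lambda\in\R^d$. Then $\cA_t=\sum(1-\lambda)\|c_\lambda\|^2$, which gives (b). Bounding each term of $\cE_{t+1}$ by the squared length on $E_t$ and by $r^2$ elsewhere, we get
\[
\cE_t-\cE_{t+1}\ge\sum(1-\lambda^2)(1-\lambda)\|c_\lambda\|^2 .
\]
This gives (a).

For (c), project the opinions onto the direction of a longest active edge $uv$. This can only decrease the last sum. Write the projected vector as $y+z$, where $y$ collects the eigenvalues $\lambda\ge0$ and $z$ the negative ones, and split the sum accordingly as $\Delta^++\Delta^-$. Then $(z_u-z_v)^2\le\sum_{\lambda<0}(1-\lambda)c_\lambda^2\le n\Delta^-/2$. If $y_u>y_v$, let $S=\{i:y_i\ge y_u\}$. Summing over the edges that leave $S$ and using Cauchy--Schwarz,
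\[
y_u-y_v\le\sum_{i\in S}((D_t-A_t)y)_i\le\Big(m\sum_{\lambda\ge0}(1-\lambda)^2c_\lambda^2\Big)^{1/2}\le\sqrt{m\Delta^+}.
\]
The case $y_u<y_v$ is symmetric. So $\ell_t^2\le(m+n/2)(\Delta^++\Delta^-)$.
\end{proof}

\begin{lemma}\label{lem:switch}
There are at most $K=18m^2$ switches.
\end{lemma}
\begin{proof}
Each agent moves by at most $\ell_t$ in step $t$, so each length changes by at most $2\ell_t$. If $\ell_t,\ell_{t+1}\le r/3$, an edge that is active at either time is therefore active at both. Since $\cE_0\le r^2m/2$, Lemma~\ref{lem:energy}(c) allows at most $9m^2$ times with $\ell_t>r/3$.
\end{proof}

\begin{lemma}\label{lem:count}
For $0<\eta\le r$, at most $m(\tau\ln(\tau r^2/\eta^2)+2)$ times $t$ satisfy $\cA_t>\eta^2$.
\end{lemma}
\begin{proof}
Rescale so that $r=1$. The integer $\lfloor\cE_t\rfloor$ is non-increasing, so it divides time into at most $m$ epochs on which it is constant. Let $f_t$ be the fractional part of $\cE_t$. Since $\cE_t-\cA_t$ is an integer, $f_t\le\cA_t$. If $t$ is not the last time of its epoch, Lemma~\ref{lem:energy}(a) gives $0\le f_{t+1}\le f_t-\cA_t/\tau$. Hence $f_{t+1}\le e^{-1/\tau}f_t$ and $\cA_t\le\tau f_t$. So $\cA_t\le\tau e^{-u/\tau}$ when $t$ comes $u$ steps after the start of its epoch, except possibly at the last time.
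\end{proof}

Now fix $G$ and $x_0$, let $r$ range over $[1,2]$, and put $\eta_t=\delta\,(m(t+2))^{-K-2}$. Call $r$ \emph{bad} if its trajectory has a switch $t$ with $\ell_t\le\eta_t$.

\begin{lemma}\label{lem:bad}
The bad values of $r$ have measure at most $\delta$.
\end{lemma}
\begin{proof}
Fix $t$ and consider the histories $(E_0,\dots,E_{t+1})$ that occur for some $r$. The graphs $E_0,\dots,E_{s-1}$ determine $x_s$ without reference to $r$. Given $x_s$, the set $E_s$ is determined by its size, because the sets obtained from different values of $r$ are nested. So a history is determined by a sequence of sizes, which takes at most $m$ values and changes at most $K$ times. There are at most $(t+2)^Km^{K+1}$ such sequences.

A history also determines $\ell_t$. Suppose that it has a switch at $t$ and that $\ell_t\le\eta_t$. Fix an edge that changes status. Every $r$ producing this history lies between the lengths of that edge at times $t$ and $t+1$, hence in a fixed interval of length at most $2\eta_t$. The total measure is at most
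\[
\sum_{t\ge0}2\eta_t(t+2)^Km^{K+1}=\frac{2\delta}m\sum_{t\ge0}\frac1{(t+2)^2}\le\delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $r$ not be bad, and put $t_0=2(K+2)\tau$. For $t\ge t_0$ we have $\eta_{t+1}^2/\eta_t^2\ge e^{-2(K+2)/(t+2)}\ge e^{-1/\tau}$. Suppose that $\cA_t\le\eta_t^2$ for some $t\ge t_0$. Then $\ell_t\le\eta_t$, so $t$ is not a switch, and $\cA_{t+1}\le\eta_{t+1}^2$ by Lemma~\ref{lem:energy}(a). By induction there is no switch from $t$ on.

Consequently, if $T\ge t_0$ is a switch, then $\cA_t>\eta_t^2\ge\eta_T^2$ for all $t\in[t_0,T]$. By Lemma~\ref{lem:count},
\[
T-t_0\le m\tau\big(\ln(4\tau)+2\ln(1/\delta)+2(K+2)\ln(m(T+2))\big)+2m .
\]
Apply $a\ln(T+2)\le(T+2)/2+a\ln(2a)$ with $a=2m\tau(K+2)=O(nm^4)$. This yields $T=O(nm^4\log n+nm^2\log(1/\delta))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Let $C$ be the cube, $h=\sigma/(2ndL)\le1$ and $\delta=ph/e$. Let $B$ be the Borel set of initial configurations whose settling time, for confidence bound $1$, exceeds the bound of Theorem~\ref{thm:smooth}. Starting from $x/r$ with bound $1$ is equivalent to starting from $x$ with bound $r$. So for each $x$, the set of $r\in[1,2]$ with $x/r\in B$ has measure at most $\delta$.

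Enlarge $C$ by $hL$ on every side to get $C'$. Then $rC\subseteq C'$ for $r\in[1,1+h]$, and $|C'|=(1+\frac1{nd})^{nd}|C|\le e|C|$. By Fubini's theorem,
\[
h\,|B\cap C|\le\int_1^{1+h}|rB\cap C'|\,dr\le\delta|C'|\le ph\,|C| . \qedhere
\]
\end{proof}

\section{Social HK systems with rational opinions}

From now on $r=1$. The constructions in this section and the next are on the line, and both use the following fact.

\begin{lemma}\label{lem:nobreak}
Suppose that a union of components of $E_t$ lies in an interval of length at most $1+1/n$. At time $t+1$ it lies in the same interval, and its active edges are still active.
\end{lemma}
\begin{proof}
Both ends of an active edge $ij$ give weight at least $1/n$ to $x_t(i)$. Their new distance is therefore at most $(1-1/n)(1+1/n)$.
\end{proof}

\subsection{An exponential clock}

A \emph{cell} $u$ is a pair of agents $u^+,u^-$. It is \emph{closed} if $u^+u^-$ is an edge and \emph{open} otherwise. Two cells are \emph{joined with sign} $+1$ by the edges $u^+v^+,u^-v^-$, and with sign $-1$ by the edges $u^+v^-,u^-v^+$. A single agent is \emph{attached} to a cell by edges to both of its members. Write $x_t(u^\pm)=c_t(u)\pm y_t(u)$, and call $c_t(u)$ the \emph{center} and $y_t(u)$ the \emph{offset}. The center of a single agent is its position.

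Suppose that the active edges at every cell are of these kinds. Then $P_t$ commutes with exchanging the members of all cells. So the centers evolve by $c_{t+1}=P_tc_t$, and the offsets by
\begin{equation}\label{eq:offset}
|\cN_t(u^+)|\;y_{t+1}(u)=[u\text{ is open}]\,y_t(u)+\sum_v\mathrm{sign}(u,v)\,y_t(v),
\end{equation}
where $v$ runs over the cells actively joined to $u$. In particular, $\max_u|y_t(u)|$ does not increase.

The \emph{ladder} $H_k$ has cells $0,\dots,k$, with consecutive cells joined with sign $+1$. Cell $0$ is open and the others are closed. One single agent, the \emph{head}, is attached to cell $0$, and another is attached to cell $k$. By \eqref{eq:offset}, the offsets evolve by the matrix $Q_k$ given by
\[
(Q_ky)_0=\frac{y_0+y_1}3,\qquad (Q_ky)_i=\frac{y_{i-1}+y_{i+1}}4\quad(1\le i\le k,\ y_{k+1}=0).
\]
Its row sums are at most $2/3$. Let $\rho_k$ be its Perron eigenvalue, and let $q_k(t)=(Q_k^t)_{00}$.

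\begin{lemma}\label{lem:ladder}
For $k\ge2$ and $t\ge0$ we have $\rho_k^t/7\le q_k(t)\le\rho_k^t$. The number $\gamma=\ln(\rho_{k+1}/\rho_k)$ satisfies $0<\gamma\le2^{-k}$.
\end{lemma}
\begin{proof}
The matrix $Q_k$ is self-adjoint for the squared norm $3y_0^2+4\sum_{i\ge1}y_i^2$, and its quadratic form is $y_0^2+2\sum y_iy_{i+1}$. The vector $(3,2,1,0,\dots)$ gives $\rho_k\ge25/47$, so $4\rho_k>3/\sqrt2$. Let $\phi$ be the positive unit eigenvector. From $\phi_{i-1}=4\rho_k\phi_i-\phi_{i+1}$, downward induction gives $\phi_i\le\phi_{i-1}/\sqrt2$. Hence $1/7\le\phi_0^2\le1/3$.

Now $q_k(t)$ is a convex combination of the $t$-th powers of the eigenvalues, in which $\rho_k^t$ has weight $3\phi_0^2\ge3/7$. This gives the upper bound, and it gives $q_k(t)\ge\frac37\rho_k^t$ for even $t$. For odd $t$, use $q_k(t)\ge q_k(t-1)/3$.

The Perron--Frobenius theorem gives $\rho_{k+1}>\rho_k$. Take $\phi$ for $Q_{k+1}$ and delete its last entry. The norm decreases, and the quadratic form loses $2\phi_k\phi_{k+1}\le\frac{\sqrt2}32^{-k}$. So $\rho_k\ge\rho_{k+1}-2^{-k-1}$, and $\rho_k>1/2$ gives $\gamma\le2^{-k}$.
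\end{proof}

A \emph{clock} with parameter $\beta\in(0,\frac1{40}]$ consists of a \emph{far ladder} $H_k$ with all centers at $1$ and a \emph{near ladder} $H_{k+1}$ with all centers at $0$. The initial offset of cell $0$ is $1/2$ in the far ladder and $\beta$ in the near one. All other offsets are zero. One more edge, the \emph{trigger}, connects the two agents $0^+$.

Until the trigger becomes active, each ladder stays in an interval of length $1$ and keeps all its edges. Meanwhile the trigger has length $1+\frac12q_k(t)-\beta q_{k+1}(t)$. By Lemma~\ref{lem:ladder}, it first becomes active at a time $T$ with
\begin{equation}\label{eq:clock}
\frac1\gamma\ln\frac1{14\beta}\le T\le\frac1\gamma\ln\frac7{2\beta}+1 .
\end{equation}
At that time all offsets are at most $\frac12(2/3)^T$ in modulus.

\begin{proof}[Proof of Theorem~\ref{thm:worst}(a)]
Take the clock with $\beta=1/40$. Its network and opinions are as stated, and $T\ge2^k\ln(20/7)>2^k$. For $k\ge3$ we have $(2/3)^T\le1/(4k+10)$. By Lemma~\ref{lem:nobreak}, all edges are active from time $T$ on, and consensus follows from Lemma~\ref{lem:energy}.
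\end{proof}

\subsection{The upper bound}\label{sec:upper}

We use Liouville's inequality in the following form. Let $\zeta\ne0$ be algebraic of degree at most $e$, with all conjugates of modulus at most $H$, where $H\ge1$. If $Q\zeta$ is an algebraic integer for a positive integer $Q$, then its norm is a nonzero integer, and so
\begin{equation}\label{eq:liouville}
|\zeta|\ge(QH)^{-e}.
\end{equation}

Let $q\le2^b$ be a common denominator of $x_0$, and let $\Lambda=n!$. Then $\Lambda P_t$ and $q\Lambda^tx_t$ have integer entries. Fix a time $s$ and put $P=P_s$. For an edge $ij$ of $G$ and $\pi\in\{1,2\}$, define
\[
g(v)=\|(P^{2v+\pi}x_s)(i)-(P^{2v+\pi}x_s)(j)\|^2-1\qquad(v\ge0).
\]
The signs of these sequences determine the first switch from time $s$ on. All positions lie in the convex hull of the initial ones, so $|g|\le2^{O(b)}$. Since $P$ is diagonalizable with real spectrum, $g(v)=\sum_{l=1}^hc_l\nu_l^v$. Here $\nu_1,\dots,\nu_h\in(0,1]$ are the distinct numbers $(\lambda\lambda')^2$ with $\lambda,\lambda'$ nonzero eigenvalues of $P$, and $h\le n^2$. Let $\mathsf S$ denote the shift, $(\mathsf Sg)(v)=g(v+1)$.

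\begin{lemma}\label{lem:sign}
The sign of $g(v)$ is constant for $v\ge V=(b+s)2^{\poly(n)}$.
\end{lemma}
\begin{proof}
Each $\Lambda^4\nu_l$ is an algebraic integer, and Galois automorphisms permute the $\nu_l$. By \eqref{eq:liouville}, they are pairwise at least $\Lambda^{-4h^2}=2^{-\poly(n)}$ apart. Put
\[
\zeta_l=\Big(\prod_{l'\ne l}(\mathsf S-\nu_{l'})\,g\Big)(0)=c_l\prod_{l'\ne l}(\nu_l-\nu_{l'}).
\]
Since $g$ is rational, the first expression shows that automorphisms permute the $\zeta_l$. It also shows that $|\zeta_l|\le2^{h+O(b)}$ and that $q^2\Lambda^{2s+8h}\zeta_l$ is an algebraic integer. Applying \eqref{eq:liouville} with $e=h$, every nonzero $c_l$ satisfies
\[
2^{-(b+s)\poly(n)}\le|c_l|\le2^{b\,\poly(n)}.
\]
So either $g$ vanishes identically, or for $v\ge V$ the nonzero term with the largest $\nu_l$ outweighs all the others together.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(b)]
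By Lemma~\ref{lem:sign}, if the communication graph ever differs from $E_s$ after time $s$, it does so by time $s+2V+2$. So each switch multiplies $b+s$ by at most $2^{\poly(n)}$. By Lemma~\ref{lem:switch} there are at most $18n^4$ switches.
\end{proof}

\section{Predicting consensus}

\subsection{Skipping the pauses}

\begin{lemma}\label{lem:algo}
Consensus can be decided in $\mathsf P^{\textsc{PosSLP}}$.
\end{lemma}
\begin{proof}
A \textsc{PosSLP} oracle lets us perform polynomially many exact arithmetic operations and comparisons on rationals, by storing numerators and denominators as circuits. By Lemma~\ref{lem:switch} it suffices, given $s$ and $x_s$, to find the next switch or report that there is none. Repeated squaring of $P$ then gives the configuration after that switch. At the end we compare the weighted means of the components. All the times involved have polynomially many bits, by Theorem~\ref{thm:worst}(b). By Lemma~\ref{lem:sign}, it is enough to partition $\{0,\dots,V\}$ into intervals of constant sign for each sequence $g$.

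Put $g_0=g$ and $g_l=(\mathsf S-\nu_l)g_{l-1}$, so that $g_h=0$. On an interval where $g_l$ has constant sign, $g_{l-1}(v)/\nu_l^v$ is monotone. Binary search thus turns a partition for $g_l$ into one for $g_{l-1}$. After merging neighbors of equal sign there are at most $2h$ intervals, because a nonzero sum of $h$ real exponentials has fewer than $h$ real zeros. So we need the signs of polynomially many numbers $g_l(v)$.

These numbers lie in the splitting field of the characteristic polynomial of $P$, which has degree at most $n!$. Apply \eqref{eq:liouville} with $Q=q^2\Lambda^{2s+4v+8h+4}$ and $H=2^{h+O(b)}$. Each $g_l(v)$ is then zero or at least $2^{-2^{\poly(n,b)}}$ in modulus. We compute $g(v),\dots,g(v+l)$ exactly by repeated squaring, so it remains to approximate the $\nu_l$ to $2^{\poly(n,b)}$ bits. They are the nonzero roots of the squarefree part of the characteristic polynomial of $P^2\otimes P^2$, which has polynomial bit size. Polynomial-time root isolation gives starting points from which Newton's method converges quadratically, and polynomially many Newton steps give the required accuracy.
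\end{proof}

\subsection{Adding square roots}

Take an instance of \textsc{SqrtSum} of length $I$. If all radicands are perfect squares, we solve it directly. Otherwise the sum is irrational, since some conjugate of it is strictly smaller. Treating $-a$ as $-\sqrt{a^2}$, we must find the sign of
\[
\Sigma=\sum_{j=1}^s\chi_j\sqrt{a_j}\ne0,\qquad\chi_j\in\{\pm1\}.
\]
By \eqref{eq:liouville}, $|\Sigma|\ge2^{-2^{\poly(I)}}$. We construct a \emph{machine} out of blocks $B_1,\dots,B_{s+1}$. Each block has a \emph{hub}, a single agent outside the block that is adjacent to all its agents. Blocks have edges only to their hubs and to adjacent blocks. The machine will run in stages. In \emph{stage} $j$, the edges between $B_{i-1}$ and $B_i$ are active exactly for $i\le j$, and all edges inside blocks or to hubs are active.

\paragraph{The blocks $B_1,\dots,B_s$.} Using the binary expansion of $a_j-1$, write $a_j=q_1^2+\dots+q_p^2$ with integers $q_i$, where $q_1=1$ and $p=O(I)$. On a space with orthonormal basis $e_0,\dots,e_p,f_0,\dots,f_p$, let
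\[
S_j=\sum_{i=1}^pq_i\,(e_0e_i^T+e_ie_0^T+f_0f_i^T+f_if_0^T).
\]
Its largest eigenvalue is $\sqrt{a_j}$, and its other eigenvalues are at most $0$. The top eigenspace is spanned by $\sqrt{a_j}e_0+\sum q_ie_i$ and $\sqrt{a_j}f_0+\sum q_if_i$. Let $\Psi_j$ be the orthogonal projection onto it. For $\xi=ue_1+vf_1$,
\begin{equation}\label{eq:shear}
2a_j\langle e_1+\chi_jf_0,\Psi_j\xi\rangle=u+\chi_j\sqrt{a_j}\,v,\qquad 2a_j\langle f_1,\Psi_j\xi\rangle=v .
\end{equation}

The \emph{core} of $B_j$ has one open cell for each basis vector, with no edges among them. A \emph{leaf} of this core is a closed cell with a \emph{type} $\alpha\in\{0,\pm1\}^{2p+2}$ and a positive integer \emph{weight} $\kappa$. It is joined to each core cell $w$ having $\alpha_w\ne0$, with sign $\alpha_w$. The core has three kinds of leaves.
\begin{itemize}
\item The \emph{outputs} $X_j,Y_j\in B_j$ have types $e_1+\chi_jf_0$ and $f_1$, and weight $1$.
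\item For $j\ge2$, the \emph{inputs} $X_{j-1},X'_{j-1},Y_{j-1},Y'_{j-1}$ have types $e_1,-e_1,f_1,-f_1$, and weight $1$. The cells $X_{j-1},Y_{j-1}$ are the outputs of $B_{j-1}$. Their \emph{shadows} $X'_{j-1},Y'_{j-1}$ are new cells of $B_j$, joined to the core of $B_{j-1}$ exactly as $X_{j-1},Y_{j-1}$ are.
\item Further leaves in $B_j$ are supplied by the next lemma.
\end{itemize}

\begin{lemma}\label{lem:crt}
In polynomial time one can add leaves, with polynomially bounded weights and with types having at most two nonzero entries, so that
\[
\sum_{\text{leaves}}\frac{\alpha\alpha^T}{\kappa}=c_j\,\mathrm{Id}+\frac{S_j}{\Pi_j}
\]
for integers $c_j$ and $1\le\Pi_j\le2^{\poly(I)}$.
\end{lemma}
\begin{proof}
Let $\Pi_j$ be a product of the first $O(I)$ primes that exceeds all the $q_i$. By the Chinese remainder theorem, every fraction with denominator $\Pi_j$ is congruent modulo $1$ to a sum $\sum n_\kappa/\kappa$ over these primes, with $0\le n_\kappa<\kappa$. Take two distinct basis vectors $w,w'$. Add leaves of type $w+w'$ and prime weight until the $(w,w')$ entry is correct modulo $1$. The remaining error is an integer of size $O(I)$, which we remove with leaves of type $w\pm w'$ and weight $1$. No other off-diagonal entry is affected.

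After treating all pairs, the diagonal entries are polynomially bounded and have denominator $\Pi_j$. Use leaves of type $w$ and prime weight to make them integers, and then leaves of type $w$ and weight $1$ to make them equal.
\end{proof}

\paragraph{The readout block.} The block $B_{s+1}$ has open cells $Z,W$, closed cells $R,R'$, and a closed shadow $X_s'$ joined to the core of $B_s$ as $X_s$ is. We join $Z$ to $R,R',X_s,X_s'$ with signs $+,+,+,-$, and $W$ to $R,R'$ with signs $+,-$.

\paragraph{Degrees and offsets.} Let $\Gamma$ be nine times the number of cells in all the blocks, and let $\Gamma_j=j\Gamma$. We add single agents to $B_j$, each attached to one cell, to set the degrees in stage $j$. For $j\le s$, the core cells of $B_j$ get degree $\Gamma_j$, and each of their leaves gets degree $\kappa\Gamma_j$. This includes the inputs $X_{j-1},Y_{j-1}$, whose degree in stage $j$ would otherwise be $\Gamma_{j-1}+1$. In stage $s+1$, the cells $X_s,X_s'$ get degree $\Gamma_{s+1}$, and $Z,W,R,R'$ get degree $6$. The blocks have $\poly(I)$ agents in total.

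For a small $\eps>0$ fixed below, the core cell $f_1$ of $B_1$ has initial offset $\eps$. The cells $W,R,R'$ have initial offsets $-2\eps,-\eps,\eps$. All other offsets in the blocks are zero.

\paragraph{Clocks and positions.} For $2\le j\le s+1$, take a clock with parameter $\beta_j=1000^{-j}/2$, and let the head of its far ladder be the hub of $B_j$. All clocks use the same $k$, a sufficiently large polynomial in $I$. Let $N$ be the number of agents so far, including the hub of $B_1$. Connect that hub by one edge to a new clique of $N^4$ agents. This completes the network of the machine. The final system will have $n=2(N+N^4)$ agents. Put $\theta=N^{-5}$ and $\eps=\theta/8$. Since $N=\poly(I)+O(sk)$, we may assume that
\begin{equation}\label{eq:params}
N\ge32,\qquad(2/3)^{2^k}\le\theta/2,\qquad n^5e^{-2^k/n^3}\le(\theta/8)^2 .
\end{equation}
The clique, $B_1$ and its hub start with all centers at $0$. Clock $j$ is placed by the map $x\mapsto(-1)^j(x+\theta)$, and $B_j$ starts with all centers at $(-1)^j(1+\theta)$, the position of its hub.

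Attaching $B_j$ to the head changes neither the centers nor the offsets of the far ladder. So, if it is left undisturbed, clock $j$ fires at a time $T_j$ satisfying \eqref{eq:clock}. Since $\ln(1000/49)>3$, we have $T_2\ge2^{k+1}$ and $T_{j+1}-T_j\ge2^{k+1}$. Put $t_j=T_j+3$.

\begin{lemma}\label{lem:schedule}
Let the initial offsets in the blocks be arbitrary numbers of modulus at most $2\eps$. Then the only changes in the communication graph of the machine are that trigger $j$ becomes active at time $T_j$, and that all edges between $B_{j-1}$ and $B_j$ become active at time $t_j$, for $2\le j\le s+1$. All other edges are always active. From time $t_{s+1}+2^k$ on, the machine lies in $J_0=[-\theta/4,\theta/4]$.
\end{lemma}
\begin{proof}
Let $\cM_j$ consist of the clique and the blocks, hubs and clocks with index at most $j$. We show by induction that the schedule is correct up to time $T_j$, and that $\cM_{j-1}$ then lies in $J_0$. A block $B_i$ whose clock has not fired stays within $\theta/4$ of $(-1)^i(1+\theta)$. So it is more than $1$ away from $J_0$ and from $B_{i+1}$. As $\cM_1$ starts in $J_0$, the claim holds for $j=2$.

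Assume the claim for $j$, and by reflection let $j$ be even. At time $T_j$ the offsets in clock $j$ are at most $\theta/4$, by \eqref{eq:params}. So $\cM_j$ lies in $J=[-\theta/4,1+5\theta/4]$, which has length at most $1+1/n$. If $B_{j+1}$ exists, it stays more than $1$ away from $J$ up to time $T_{j+1}$. By Lemma~\ref{lem:nobreak}, $\cM_j$ meanwhile stays in $J$ and loses no active edge.

The effect of the trigger reaches the far agent $0^+$ at time $T_j+1$, the hub at time $T_j+2$, and $B_j$ at time $T_j+3$. So the edges between $B_{j-1}$ and $B_j$ are inactive before $t_j$, and $\cM_{j-1}$ still lies in $J_0$ at time $t_j$. Now measure distances from the right end of $J$. At time $T_j$ the near agent $0^+$ is at distance at least $1$. Hence the far agent $0^+$ is at distance at least $1/4$ one step later, and the hub is at distance at least $1/(4N)$ one step after that. At time $t_j$ every agent of $B_j$ is at distance at least $1/(4N^2)\ge3\theta/2$, and so within $1$ of every point of $J_0$. Thus all edges between the two blocks become active together.

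From then on $\cM_j$ is a single component. To locate its weighted mean, consider $\Phi_t=\sum_{i\in\cM_j}|\cN_t(i)|x_t(i)$. All positions lie in $[-2,2]$ and the clique starts at $0$, so $|\Phi_0|\le2N^2$. Averaging preserves this sum, and each of the at most $N^2/2$ edge activations changes it by at most $4$. The total degree is at least $N^8$, so the weighted mean has modulus at most $4N^{-6}\le\theta/8$. By Lemma~\ref{lem:energy}(a,b) and \eqref{eq:params}, $\cM_j$ lies in $J_0$ from time $t_j+2^k$ until $T_{j+1}$, or forever if $j=s+1$.
\end{proof}

We return to the offsets specified above. Let $u_j$ and $v_j$ be the offsets of $X_j$ and $Y_j$ at time $t_{j+1}$. For $D\ge1$ and $\mu\ge0$, define
\[
F_0=0,\qquad F_1=1,\qquad F_{i+1}(\mu)=\frac{F_i(\mu)+\mu F_{i-1}(\mu)}D,
\]
and let $\lambda(\mu)\ge1/D$ be the positive root of $D\lambda^2=\lambda+\mu$. Checking $i=1,2$ and using induction gives
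\begin{equation}\label{eq:fib}
\lambda(\mu)^{i-2}/D\le F_i(\mu)\le\lambda(\mu)^{i-1}\qquad(i\ge1).
\end{equation}

\begin{lemma}\label{lem:compute}
The number $u_s$ has the same sign as $\Sigma$, and $|u_s|\le\eps\,9^{-t_{s+1}}$.
\end{lemma}
\begin{proof}
For $2\le j\le s$, the offsets in $B_j$ are zero up to time $t_j$. In stage $j\le s$, all cells of $B_1,\dots,B_j$ have degree at least $\Gamma$. So by \eqref{eq:offset} their largest offset shrinks by a factor of at least $9$ per step. This gives the bound on $|u_s|$.

Fix $2\le j\le s$. Let $D=\Gamma_j$, and let $\xi_t$ be the vector of offsets of the core of $B_j$. Then $\xi_{t_j}=0$ and $\xi_{t_j+1}=(u_{j-1}e_1+v_{j-1}f_1)/D$. In stage $j$, a leaf that is not an input has offset $\langle\alpha,\xi_t\rangle/(\kappa D)$ at time $t+1$. The inputs affect the core only through the difference between each old output and its shadow. The old core cancels exactly in that difference:
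\[
y_{t+1}(X_{j-1})-y_{t+1}(X'_{j-1})=2\langle e_1,\xi_t\rangle/D,
\]
and likewise for $Y_{j-1}$ and $f_1$. By Lemma~\ref{lem:crt}, for $t_j<t<t_{j+1}$,
\[
\xi_{t+1}=\frac{\xi_t+M\xi_{t-1}}D,\qquad M=\frac1D\Big(c_j\,\mathrm{Id}+\frac{S_j}{\Pi_j}\Big).
\]
Thus $\xi_{t_j+i}=F_i(M)\,\xi_{t_j+1}$ throughout the stage. The same formula holds for $j=1$ if we put $t_1=-1$ and $(u_0,v_0)=(0,\eps\Gamma_1)$.

The matrix $M$ is positive semidefinite and has trace less than $1$, by its expression as a sum over leaves. Let $\mu^*$ be its largest eigenvalue, so that $\lambda(\mu^*)\le1$. Any smaller eigenvalue $\mu$ satisfies
\[
\frac1{\Pi_jD}\le\mu^*-\mu\le2D\,(\lambda(\mu^*)-\lambda(\mu)).
\]
By \eqref{eq:fib},
\[
\Big\|\frac{F_i(M)}{F_i(\mu^*)}-\Psi_j\Big\|\le D\exp\Big(-\frac{i-1}{2\Pi_jD^2}\Big).
\]
The outputs at time $t_{j+1}$ are read from $\xi_{t_j+i}$ with $i=t_{j+1}-t_j-1>2^k$. So \eqref{eq:shear} gives
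\[
\binom{u_j}{v_j}=\omega_j\left(\begin{pmatrix}1&\chi_j\sqrt{a_j}\\0&1\end{pmatrix}+\Xi_j\right)\binom{u_{j-1}}{v_{j-1}},\qquad\omega_j>0,\quad\|\Xi_j\|\le2^{\poly(I)}\exp(-2^{k-\poly(I)}),
\]
where the polynomials do not depend on $k$. Multiplying these relations shows that $u_s$ is a positive multiple of a number within $2^{\poly(I)}\exp(-2^{k-\poly(I)})$ of $\Sigma$. When $k$ is a large enough polynomial, this error is smaller than $|\Sigma|$.
\end{proof}

\begin{lemma}\label{lem:read}
If $\Sigma<0$, then $y_t(R)<0$ for all $t$. If $\Sigma>0$, then $y_t(R)\ge0$ for some $t$, and every such $t$ exceeds $2t_{s+1}$.
\end{lemma}
\begin{proof}
By \eqref{eq:offset}, the pair $y(W)$, $y(R)-y(R')$ evolves independently of all other offsets. With our initial values, both equal $-2\eps3^{-t}$ at time $t$. Writing $z_t=y_t(Z)$, we get
\[
y_t(R)=z_{t-1}/6-\eps3^{-t}\qquad(t\ge1).
\]
Up to time $t_{s+1}$, the quantities $z_t$, $y_t(X_s')$ and $y_t(R)+y_t(R')$ are zero. Then $z_{t_{s+1}+1}=u_s/6$. Afterwards the shadow cancels the old core as before, and $z_{t+1}=(z_t+\mu z_{t-1})/6$ with $\mu=\frac13+\frac2{\Gamma_{s+1}}$. So $z_{t_{s+1}+i}=F_i(\mu)u_s/6$, with $D=6$ and $\frac13<\lambda(\mu)<1$.

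If $u_s<0$, then $z_t\le0$ always. If $u_s>0$, then $3^tz_t\to\infty$ by \eqref{eq:fib}, so $y_t(R)$ is eventually positive. Finally $|z_t|\le|u_s|\le\eps9^{-t_{s+1}}$ for all $t$, so $y_t(R)<0$ for $t\le2t_{s+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
Membership is Lemma~\ref{lem:algo}. For hardness, take the machine together with a second copy translated by $+1$. The second copy has the same clocks, but all offsets in its blocks are zero. Add one edge, the \emph{bridge}, between the two agents $R^+$. The network is connected, and the whole system can be written down in polynomial time.

While the bridge is inactive, both copies follow the schedule of Lemma~\ref{lem:schedule}. Regard all agents outside the blocks as single agents. The centers in the two copies then obey the same linear equations, so they differ by exactly $1$. The bridge therefore has length $1-y_t(R)$.

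If $\Sigma<0$, Lemma~\ref{lem:read} shows that the bridge is always longer than $1$, and there is no consensus. If $\Sigma>0$, the bridge first becomes active at a time later than $2t_{s+1}\ge t_{s+1}+2^k$. At that time all edges are active and all agents lie in $[-\theta/4,1+\theta/4]$. By Lemma~\ref{lem:nobreak} no edge ever breaks, and the system reaches consensus.
\end{proof}

\section{Future Directions}

\begin{itemize}
\item We have no matching lower bound for Theorem~\ref{thm:smooth}. Our union bound allows every switch to reveal new information about $r$. Can a system really learn that much about its own confidence bound and use it to prolong later pauses?
\item For inputs of polynomial length, Theorem~\ref{thm:worst} puts the logarithm of the worst settling time between $\Omega(n)$ and $\poly(n)$. What is its true order? Are exponential pauses possible on trees?
\item Is consensus hard for \textsc{PosSLP}? Once the switches are known, the state is linear in the initial opinions, and we see no way to multiply two stored numbers.
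\item Our results concern exact averaging. Does Theorem~\ref{thm:smooth} survive the non-deterministic step sizes of \cite{BS15}, if they are small and are chosen without knowledge of $r$?
\end{itemize}

\begin{thebibliography}{ABKM09}
\bibitem[ABKM09]{ABKM09} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen and P.~B.~Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38, 2009.
\bibitem[BBCN13]{BBCN13} A.~Bhattacharyya, M.~Braverman, B.~Chazelle and H.~L.~Nguyen. On the convergence of the Hegselmann-Krause system. \emph{ITCS}, 2013.
\bibitem[BHK+22]{BHK22} P.~Berenbrink, M.~Hoefer, D.~Kaaser, P.~Lenzner, M.~Rau and D.~Schmand. Asynchronous opinion dynamics in social networks. arXiv:2201.12923.
\bibitem[BL06]{BL06} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 2006.
\bibitem[BS15]{BS15} A.~Bhattacharyya and K.~Shiragur. How friends and non-determinism affect opinion dynamics. arXiv:1503.01720.
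\bibitem[Cha12]{Cha12} B.~Chazelle. The dynamics of influence systems. \emph{FOCS}, 2012. arXiv:1204.3946.
\bibitem[EY09]{EY09} K.~Etessami and M.~Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. \emph{J. ACM} 56, 2009.
\bibitem[For05]{For05} S.~Fortunato. On the consensus threshold for the opinion dynamics of Krause-Hegselmann. \emph{Int. J. Mod. Phys. C} 16, 2005.
\bibitem[GGJ76]{GGJ76} M.~R.~Garey, R.~L.~Graham and D.~S.~Johnson. Some NP-complete geometric problems. \emph{STOC}, 1976.
\bibitem[HK02]{HK02} R.~Hegselmann and U.~Krause. Opinion dynamics and bounded confidence: models, analysis, and simulation. \emph{J. Artificial Societies and Social Simulation} 5, 2002.
\bibitem[Mar15]{Mar15} A.~Martinsson. An improved energy argument for the Hegselmann-Krause model. arXiv:1501.02183.
\bibitem[MT13]{MT13} S.~Mohajer and B.~Touri. On convergence rate of scalar Hegselmann-Krause dynamics. arXiv:1211.4189.
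\bibitem[OW14]{OW14} J.~Ouaknine and J.~Worrell. Positivity problems for low-order linear recurrence sequences. \emph{SODA}, 2014.
\bibitem[PFT19]{PFT19} R.~Parasnis, M.~Franceschetti and B.~Touri. On the convergence properties of social Hegselmann-Krause dynamics. arXiv:1909.03485.
\bibitem[RMF08]{RMF08} M.~Roozbehani, A.~Megretski and E.~Frazzoli. Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms. \emph{CDC}, 2008.
\bibitem[ST04]{ST04} D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem[Tiw92]{Tiw92} P.~Tiwari. A problem that is easier to solve on the unit-cost algebraic RAM. \emph{J. Complexity} 8, 1992.
\end{thebibliography}

\end{document}
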